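\documentclass[letterpaper,10pt,article]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arc}{arc}
\newcommand{\TT}{\mathbb T}
\newcommand{\BB}{\mathbb B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}

\title{The Price of Memory in Regret-Optimal LQR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many states a controller needs in order to compete with the clairvoyant controller in infinite-horizon LQR control. For a plant with $n$ states, the regret-optimal controller of Sabag, Lale, Goel and Hassibi adds a filter of order $n$ to the LQR law. We ask what is lost by linear time-invariant controllers of order $k<n$, in the worst case over plants with any number of inputs and disturbances. We construct plants on which every filter of order $k$ multiplies the optimal regret by nearly $(2n/(k+1))^2$ or more. We then show that these plants are almost the worst possible: on every plant, some filter of order $k$ loses at most a factor $\big(2n/(k+1)+O(\log^2 2n)\big)^2$. The price of memory is therefore $(4+o(1))\,n^2/(k+1)^2$ when $k=o(n/\log^2n)$, and we prove the same law for general dynamic state feedback. In particular, the best static gain can lose a factor arbitrarily close to $4(n-1)^2$, while the LQR gain never loses more than $4n^2$. Removing even one of the $n$ states can cost a constant factor. The constant in the upper bound comes from spending controller states on low-rank corrections over a tree of frequency bands.
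\end{abstract}

\section{Introduction}
This paper concerns the memory that a controller needs to attain small regret. When the state is measured, the two classical design criteria need no memory at all, since both $\mathcal H_2$ and $\mathcal H_\infty$ control can be implemented with a static gain. The regret criterion of \cite{SLGH} compares a causal controller with the one that knows the entire disturbance in advance. Its solution is the LQR gain together with a filter that has as many states as the plant. For a large plant this filter is a considerable addition, which raises the following question:
\begin{center}
\textit{How much regret does each state of the controller remove?}
\end{center}

Regret-optimal design has been developed for time-varying systems \cite{GH}, partial observations \cite{HSH}, and uncertain models \cite{LS}. For a distributionally robust version, \cite{KHMH} computes approximations of a prescribed order by convex programming. We are not aware of earlier lower bounds on this regret in terms of the order. Upper bounds can be extracted from approximation theory. The truncation bound of Enns and Glover \cite{Enns,Glover}, applied to the optimal filter, shows that $k$ states lose at most a factor $(2(n-k)+1)^2$. For $k=o(n)$ this guarantee is, to leading order, the same as for $k=0$. For plants with one input and one disturbance, Pekarskii's theorem on uniform rational approximation \cite{Pek}, with Peller's description of nuclear Hankel operators \cite{Peller}, gives a factor $O(n^2/(k+1)^2)$ with an unspecified constant. This is the closest earlier result that we know.

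We determine the worst-case factor, including its leading constant, for linear time-invariant controllers of order $k=o(n/\log^2n)$ on multivariable plants. It is $(4+o(1))n^2/(k+1)^2$. The lower bound comes from explicit plants whose modes have widely separated time scales and are spread evenly over $k+1$ inputs. Most of the work goes into showing that no plant is substantially worse. We approximate the anticausal part of the clairvoyant controller by a step function on the unit circle, and then show that each controller state accounts for an equal share of the total trace norm of its jumps.

Section \ref{sec:setting} formulates the problem and Section \ref{sec:main} states the results. The plants behind the lower bounds are given in Section \ref{sec:examples}. Section \ref{sec:proofs} proves the upper bound, with technical lemmas deferred to the Appendix, and Section \ref{sec:conclusions} concludes.

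\section{The Setting and Problem Formulation}\label{sec:setting}
\subsection{Notation}
For a matrix $M$, we write $M^*$ for the conjugate transpose, $\|M\|$ for the operator norm and $\|M\|_1$ for the sum of the singular values. The unit circle is $\TT$, with arc-length distance $d$, and $\Arc(\xi,a)=\{\zeta\in\TT:d(\zeta,\xi)\le a\}$. The supremum of the operator norm over $\TT$ is $\|\cdot\|_\infty$. Degree means McMillan degree, and stable means that all poles or eigenvalues lie in the open unit disc. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{The state-space setting}
A \emph{plant} consists of real dynamics and a cost,
\[
x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad \sum_{t=-\infty}^{\infty}\big(x_t^*Qx_t+u_t^*Ru_t\big),
\]
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $w_t\in\mathbb R^p$, the pair $(A,B_u)$ is stabilizable, and $Q,R\succ0$. The regret of a controller is the supremum, over $\|w\|_2\le1$, of its cost minus the least cost attainable with knowledge of all of $w$. The infimum of the regret over strictly causal controllers is $\regret^\star$.

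Let $P$ be the stabilizing solution of the LQR Riccati equation, and put
\[
R_e=R+B_u^*PB_u,\qquad K=R_e^{-1}B_u^*PA,\qquad A_K=A-B_uK,
\]
so that $P=A_K^*PA_K+Q+K^*RK$.

\subsection{Controllers with $k$ states}
We consider two classes of real linear time-invariant controllers with a state $\chi_t\in\mathbb R^k$. The class $\cF_k$ adds a disturbance filter to the LQR law:
\begin{equation}\label{eq:F}
\chi_{t+1}=F\chi_t+Gw_t,\qquad u_t=H\chi_t-Kx_t,\qquad F\text{ stable}.
\end{equation}
The regret-optimal controller of \cite{SLGH} belongs to $\cF_n$. The class $\cS_k$ consists of all internally stabilizing dynamic state feedbacks
\begin{equation}\label{eq:S}
\chi_{t+1}=F\chi_t+Gx_t,\qquad u_t=H\chi_t+Dx_t .
\end{equation}
Thus $\cF_0$ contains only the LQR law, and $\cS_0$ contains all stabilizing static gains. We write $\regret(\cF_k)$ and $\regret(\cS_k)$ for the infimum of the regret over each class.

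\begin{problem}[The price of memory]
For $0\le k<n$, determine
\[
\Gamma_\cF(n,k)=\sup\frac{\regret(\cF_k)}{\regret^\star},\qquad
\Gamma_\cS(n,k)=\sup\frac{\regret(\cS_k)}{\regret^\star},
\]
where the suprema are over all plants with $n$ states, arbitrary $m$ and $p$, and $\regret^\star>0$.
\end{problem}

\subsection{The Nehari problem}
Define the anticausal transfer function
\begin{equation}\label{eq:T}
T(z)=\sum_{j\ge0}T_jz^j=-R_e^{-1/2}B_u^*(I-zA_K^*)^{-1}PB_w .
\end{equation}
Its Hankel matrix $(T_{i+j})_{i,j\ge0}$ has rank at most $n$. Let $\sigma_1\ge\dots\ge\sigma_n$ be its leading singular values.

\begin{theorem}[{Regret as a Nehari problem \cite[Ths.~2--4, Lemmas~3--4]{SLGH}}]\label{th:source}
For a stabilizing, strictly causal, linear time-invariant controller, let $L(z)$ be the closed-loop transfer function from $w$ to $R_e^{1/2}(u+Kx)$. The regret of the controller is $\|L-T\|_\infty^2$. Moreover, $\regret^\star=\sigma_1^2$.
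\end{theorem}

For \eqref{eq:F} we have $L=R_e^{1/2}H(zI-F)^{-1}G$. Hence $\regret(\cF_k)$ is the squared distance from $T$ to the real, stable, strictly causal functions of degree at most $k$.

We also use the Enns--Glover inequality \cite{Enns,Glover}: the norm of a stable, strictly causal rational function is at most twice the sum of its Hankel singular values. Applied to $z^{-1}T(z^{-1})$, it gives
\begin{equation}\label{eq:EG}
\|T\|_\infty\le2(\sigma_1+\dots+\sigma_n).
\end{equation}

\section{Main Results}\label{sec:main}
We first state the lower bounds, then an upper bound for each individual plant, and finally their combination.

\subsection{Lower bounds}
\begin{theorem}[Memory is necessary]\label{th:lower}
Let $0\le k<n$. Then
\begin{enumerate}
\item[(i)] $\Gamma_\cF(n,k)\ge\big(\frac{2n}{k+1}\big)^2$;
\item[(ii)] $\Gamma_\cS(n,k)\ge\big(\frac{2n}{k+1}-2\big)^2$ if $n\ge2(k+1)$;
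\item[(iii)] $\Gamma_\cS(n,k)\ge3/2$.
\end{enumerate}
\end{theorem}

Taking $k=n-1$ shows that the order $n$ in \cite{SLGH} cannot be lowered. With one state fewer, the worst-case factor is at least $4$ for a filter and at least $3/2$ for a state feedback. Theorem \ref{th:lower} is proved in Section \ref{sec:examples}.

\subsection{A matching upper bound}
\begin{theorem}[Regret with $k$ states]\label{th:upper}
Consider any plant with $\sigma_1>0$, and let $\nu=(\sigma_1+\dots+\sigma_n)/\sigma_1\in[1,n]$. For every $k\ge0$,
\[
\regret(\cS_k)\le\regret(\cF_k)\le\Big(\frac{2\nu}{k+1}+C\log^2(2\nu)\Big)^2\regret^\star .
\]
\end{theorem}

The constant $C$ does not depend on $n$, $m$, $p$ or the stability margin. The first term is exactly the bound \eqref{eq:EG} for the LQR law, divided by $k+1$. The proof is in Section \ref{sec:proofs}. Theorems \ref{th:lower} and \ref{th:upper}, together with \eqref{eq:EG}, immediately give our main result.

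\begin{theorem}[The price of memory]\label{th:main}
For all $0\le k<n$,
\[
\frac{2n}{k+1}\le\sqrt{\Gamma_\cF(n,k)}\le\frac{2n}{k+1}+C\log^2(2n).
\]
If $n\to\infty$ and $k=o(n/\log^2n)$, then both $\Gamma_\cF(n,k)$ and $\Gamma_\cS(n,k)$ equal
\[
(4+o(1))\,\frac{n^2}{(k+1)^2}.
\]
For static gains and $n\ge2$, we have $4(n-1)^2\le\Gamma_\cS(n,0)\le\Gamma_\cF(n,0)=4n^2$.
\end{theorem}

For large $n$, tuning a static gain for regret therefore has the same worst-case guarantee, to leading order, as using the LQR gain. One controller state divides the worst-case factor by $4$, and two states divide it by $9$.

\section{Examples}\label{sec:examples}
In this section we prove Theorem \ref{th:lower}. As in inverse optimal control \cite{Kalman}, we choose the closed loop first and the cost afterwards. A state feedback might use the plant itself as additional memory. The second part of the next lemma rules this out when the actuators are weak and the disturbance excites every state.

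\begin{lemma}[Prescribing the Nehari problem]\label{lem:inverse}
Fix a real stable $n\times n$ matrix $A_0$, a real symmetric $P$ with $P-A_0^*PA_0\succ0$, and real matrices $b,B_w$ with $n$ rows. For all small $\varepsilon>0$ there is a plant with this $B_w$ and
\[
T(z)=-\varepsilon\,b^*(I-zA_0^*)^{-1}PB_w .
\]
Suppose also that $B_w$ is square and invertible. Then every controller in $\cS_k$ whose regret is at most that of the LQR law satisfies
\begin{equation}\label{eq:open}
L(z)=\Phi(z)(zI-A_0)^{-1}B_w+O(\varepsilon^3)\qquad(z\in\TT),
\end{equation}
where $\Phi$ is real and proper, has degree at most $k$, and has no poles on $\TT$. The error term is uniform over $z$ and over these controllers.
\end{lemma}
\begin{proof}
Set $B_u=\varepsilon b$ and
\[
R=I-B_u^*PB_u,\quad K=R^{-1}B_u^*PA_0,\quad A=A_0+B_uK,\quad Q=P-A_0^*PA_0-K^*RK .
\]
For small $\varepsilon$ we have $Q,R\succ0$. Also $R_e=I$ and $B_u^*PA=RK+B_u^*PB_uK=K$. Thus $P$ is the stabilizing Riccati solution and $A_K=A_0$, which gives $T$.

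For the controller \eqref{eq:S}, put $\Phi=K+D+H(zI-F)^{-1}G$, and let $X$ be the closed-loop transfer function from $w$ to $x$. Then
\[
L=\Phi X,\qquad X=(zI-A_0)^{-1}(B_w+\varepsilon bL).
\]
The assumption on the regret gives $\|L\|_\infty\le2\|T\|_\infty=O(\varepsilon)$. Hence $X^{-1}$ is uniformly bounded on $\TT$, and $\Phi=LX^{-1}=O(\varepsilon)$ there. Substitution gives \eqref{eq:open}.
\end{proof}

The LQR law belongs to $\cS_k$, so only the controllers covered by \eqref{eq:open} matter for $\regret(\cS_k)$.

\subsection{Disturbance filters (Theorem \ref{th:lower}(i))}\label{sec:ex1}
Let $m=k+1$. For every $N\ge m$ there are unit vectors $e_1,\dots,e_N\in\mathbb R^m$ with $\sum_ie_ie_i^*=(N/m)I$, that is, a unit-norm tight frame \cite{GKK}. We attach one time scale to each vector, following the classical example in which widely separated poles make \eqref{eq:EG} tight (see \cite{ZDG}). For $0<\tau<1$, let $a_i=1-\tau^i$ and $A_1=\diag(a_1,\dots,a_N)$, and let $b_1$ have rows $\sqrt{1-a_i^2}\,e_i^*$. Define
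\[
\Theta(z)=b_1^*(I-zA_1)^{-1}b_1=\sum_{i=1}^N\frac{1-a_i^2}{1-a_iz}\,e_ie_i^* .
\]
Both Gramians of this realization have the entries
\[
\frac{\sqrt{(1-a_i^2)(1-a_j^2)}}{1-a_ia_j}\,e_i^*e_j .
\]
These equal $1$ for $i=j$, and are at most $2\tau^{|i-j|/2}$ in modulus otherwise. Writing $\sigma_1(\Theta)$ for the norm of the Hankel matrix of $\Theta$, we obtain, as $\tau\to0$,
\begin{equation}\label{eq:Theta}
\sigma_1(\Theta)\to1,\qquad\Theta(1)=\sum_i(1+a_i)e_ie_i^*\to\frac{2N}{k+1}I .
\end{equation}

Apply Lemma \ref{lem:inverse} with $N=n$, $A_0=A_1$, $P=I$ and $b=B_w=b_1$, so that $T=-\varepsilon\Theta$. For any controller in $\cF_k$, the $m\times m$ matrix $L(1)$ has rank at most $k<m$. Therefore $\|L-T\|_\infty\ge\varepsilon\lambda_{\min}(\Theta(1))$, and \eqref{eq:Theta} proves (i).

\begin{remark}
The same order of growth occurs with one input and one disturbance. For a controller in $\cF_k$, the map from past inputs to future outputs is the same for $L$ and for $L-T$. Thus $L$ has at most $k$ nonzero Hankel singular values, each at most $\|L-T\|_\infty$. The Enns--Glover inequality gives $\|T\|_\infty\le(2k+1)\|L-T\|_\infty$. With $m=1$ in the construction above, the worst-case factor over such plants is at least $(2n/(2k+1))^2$.
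\end{remark}

\subsection{State feedback (Theorem \ref{th:lower}(ii))}
A static gain can have full rank, so the previous argument does not apply directly. We use $m=k+1$ of the plant states to pass the relevant disturbances through a first-order filter. Let $N=n-m\ge m$, $\alpha\in(-1,0)$ and $\beta>0$, and take
\[
A_0=\begin{pmatrix}A_1&0\\0&\alpha I_m\end{pmatrix},\quad
P=\begin{pmatrix}I_N&b_1\\b_1^*&\kappa I_m\end{pmatrix},\quad
b=\begin{pmatrix}b_1\\0\end{pmatrix},\quad
B_w=\begin{pmatrix}\beta I_N&0\\0&I_m\end{pmatrix}.
\]
For large $\kappa$ we have $P-A_0^*PA_0\succ0$, and Lemma \ref{lem:inverse} gives
\[
T(z)=-\varepsilon\begin{pmatrix}\beta\,b_1^*(I-zA_1)^{-1}&\Theta(z)\end{pmatrix}.
\]
Let $L_2$ and $\Phi_2$ be the last $m$ columns of $L$ and $\Phi$. By \eqref{eq:open}, $L_2=\Phi_2/(z-\alpha)+O(\varepsilon^3)$, so
\[
(1-\alpha)L_2(1)+(1+\alpha)L_2(-1)=\Phi_2(1)-\Phi_2(-1)+O(\varepsilon^3).
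\]
The feedthrough term cancels in $\Phi_2(1)-\Phi_2(-1)$. This matrix therefore has rank at most $k$ and has a unit null vector $y$. Since $\Theta(-1)\succeq0$,
\begin{align*}
2\|L-T\|_\infty&\ge\varepsilon\,y^*\big((1-\alpha)\Theta(1)+(1+\alpha)\Theta(-1)\big)y-O(\varepsilon^3)\\
&\ge\varepsilon(1-\alpha)\lambda_{\min}(\Theta(1))-O(\varepsilon^3).
\end{align*}
Divide by $2\sigma_1$, and note that $\sigma_1/\varepsilon\to\sigma_1(\Theta)$ as $\beta\to0$. Letting $\varepsilon\to0$, $\beta\to0$, $\alpha\to-1$ and $\tau\to0$, in this order, gives $\sqrt{\Gamma_\cS(n,k)}\ge2N/(k+1)$. This is (ii).

\subsection{Removing a single state (Theorem \ref{th:lower}(iii))}
Take $A_0=aI$ with $0<a<1$, and $P=b=B_w=I$. Then $T=-\varepsilon(1-az)^{-1}I$ and $\sigma_1=\varepsilon/(1-a^2)$. Since $k<n$, the input matrix of a minimal realization of $\Phi$ has a real unit null vector $y$, and $\Phi(z)y$ is constant. By \eqref{eq:open}, for some real $\beta$,
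\[
y^*(L-T)y=\varepsilon\Big(\frac1{1-az}+\frac{\beta}{z-a}\Big)+O(\varepsilon^3)
=\sigma_1(1+a\lambda)\Big(1+\frac\beta\lambda\Big)+O(\varepsilon^3),
\]
where $\lambda=(z-a)/(1-az)$ also ranges over $\TT$. The mean square of $(1+a\lambda)(1+\beta/\lambda)$ over $\lambda\in\TT$ is
\[
a^2+(1+a\beta)^2+\beta^2\ge a^2+\frac1{1+a^2}.
\]
Letting $\varepsilon\to0$ and then $a\to1$ proves (iii).

\section{Proofs}\label{sec:proofs}
In this section we prove Theorem \ref{th:upper}. Section \ref{sec:reduce} derives it from two lemmas. The first replaces $T$ by a step function (Section \ref{sec:step}), and the second follows that step function with $k$ states (Section \ref{sec:realize}). The approximation problem is homogeneous, so we normalize $\sigma_1=1$ throughout.

\subsection{Regret with $k$ states (Proof of Theorem \ref{th:upper})}\label{sec:reduce}
A \emph{nested system with ratio $\Lambda$} is a finite set of nodes. Each node $v$ has a stage $s(v)\in\{1,2,\dots\}$, a center $\xi_v\in\TT$, a matrix $M_v\in\mathbb C^{m\times p}$, and an outer and an inner arc
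\[
O_v=\Arc(\xi_v,a_v),\qquad I_v=\Arc(\xi_v,a'_v),\qquad 0<\Lambda a'_v\le a_v\le1 .
\]
We require the following.
\begin{enumerate}
\item[(N1)] Outer arcs of the same stage are disjoint.
\item[(N2)] If $s(v')<s(v)$, then either $O_v\subset I_{v'}$, or else $O_v\cap I_{v'}=\emptyset$ and $d(\xi_v,\xi_{v'})\ge\Lambda a_v$.
\item[(N3)] An involution $v\mapsto\bar v$ preserves stages and radii, and conjugates centers and matrices.
\end{enumerate}
The step function of the system is $S=\sum_vM_v\mathbf 1_{I_v}$. We write $M_{\max}=\max_v\|M_v\|$, which is zero for the empty system.

\begin{lemma}[Step approximation]\label{lem:step}
For every $\Lambda\ge20\nu^2$ there is a nested system with ratio $\Lambda$ such that $\sum_v\|M_v\|_1\le2\nu$, $M_{\max}\le C\log\Lambda$, and
\[
\|T(\zeta)-S(\zeta)\|\le C\log(2\nu)\log\Lambda
\]
for all but finitely many $\zeta\in\TT$.
\end{lemma}

\begin{lemma}[Realization]\label{lem:realize}
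There is an absolute constant $C_0\ge20$ with the following property. Let $\nu\ge1$, and consider a nested system with ratio $\Lambda=C_0\nu^{18}$ and $\sum_v\|M_v\|_1\le2\nu$. For every $k\ge0$ there is a real, stable, strictly causal $L$ of degree at most $k$ with
\[
\|S-L\|_\infty\le\frac{2\nu}{k+1}+M_{\max}+3 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Apply both lemmas with $\Lambda=C_0\nu^{18}$. Since $T-L$ is continuous on $\TT$, we get $\|T-L\|_\infty\le2\nu/(k+1)+C\log^2(2\nu)$. By Theorem \ref{th:source}, this is the bound on $\regret(\cF_k)$.

It remains to convert a controller \eqref{eq:F} into a state feedback of the same order. Let $\Pi=B_w^\dagger B_w$, an orthogonal projection. Since $T\Pi=T$, replacing $G$ by $G\Pi$ does not increase $\|L-T\|_\infty$. We may thus assume that $G=G_0B_w$. The variable $\tilde\chi_t=\chi_t-G_0x_t$ satisfies
\[
\tilde\chi_{t+1}=F(\tilde\chi_t+G_0x_t)-G_0(Ax_t+B_uu_t),\qquad u_t=H(\tilde\chi_t+G_0x_t)-Kx_t .
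\]
This has the form \eqref{eq:S}, and its closed loop is the same up to a change of coordinates. Hence $\regret(\cS_k)\le\regret(\cF_k)$.
\end{proof}

\subsection{The step approximation (Lemma \ref{lem:step})}\label{sec:step}
If $T$ is constant, then $\|T\|_\infty\le1$ and the empty system suffices. Assume that it is not. For $\xi\in\TT$, define
\begin{equation}\label{eq:avg}
N_\xi(\theta)=\frac{T(\xi e^{i\theta})-T(\xi e^{-i\theta})}{i\pi\sin\theta},\qquad
\cT(\xi,a)=T(\xi)-\int_0^aN_\xi(\theta)\,d\theta .
\end{equation}
The matrix $\cT(\xi,a)$ is an average of $T$ at resolution $a$ near $\xi$. The next lemma, proved in the Appendix, controls it in both the trace norm and the operator norm.

\begin{lemma}[Local averages]\label{lem:avg}
There is a measure $\mu$ on $\TT$ of total mass at most $2\nu$, invariant under conjugation and with a density that is positive outside a finite set, such that
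\begin{equation}\label{eq:mass}
\int_{\mathcal E}\|N_\xi(\theta)\|_1\,d\theta\le\mu\{\zeta:d(\zeta,\xi)\in\mathcal E\}
\end{equation}
for all $\xi\in\TT$ and all Borel sets $\mathcal E\subset(0,\pi)$. Moreover, $\|\cT(\xi,1)\|\le C$, and
\begin{equation}\label{eq:bloch}
\|\cT(\xi,a)-\cT(\xi',a')\|\le C\Big(1+\log\frac a{a'}\Big)\qquad\text{if }0<a'\le a\le1\text{ and }d(\xi,\xi')\le a .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
\emph{Centers.} Let $q=\lceil\log_2\nu\rceil$. The centers of generation $0$ are $\pm1$. For $l=1,\dots,q$, the centers of generation $l$ are the $\mu$-medians of the arcs between consecutive earlier centers. Each generation is invariant under conjugation. There are $2^{q+1}\le4\nu$ centers, and they cut $\TT$ into arcs of mass at most $1$.

Let $\delta_l(\zeta)$ be the minimum of $1$ and the distance from $\zeta$ to the centers of generation at most $l$, with $\delta_{-1}\equiv1$. Each $\delta_l$ is $1$-Lipschitz. For a center $\xi$ of generation $l$, put
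\[
a_{\xi,0}=\delta_{l-1}(\xi)/\Lambda,\qquad\cD_\xi=\Arc(\xi,a_{\xi,0}).
\]
For $l\ge1$, any arc joining two centers of generation $l$ contains an earlier center. Hence, for every $l\ge0$,
\begin{equation}\label{eq:sep}
d(\xi,\xi')\ge\Lambda a_{\xi,0}\quad\text{for every other center $\xi'$ of generation at most $l$}.
\end{equation}
In particular, the arcs $\cD_\xi$ of one generation are disjoint.

\emph{Radii.} Let $\cB_\xi$ be the set of distances from $\xi$ to points of the arcs $\cD_{\xi'}$ of later generations. By \eqref{eq:sep}, applied to $\xi'$, each such arc contributes a set of $d\theta/\theta$-measure at most $\log\frac{\Lambda+1}{\Lambda-1}\le3/\Lambda$. Therefore
\begin{equation}\label{eq:bad}
\int_{\cB_\xi}\frac{d\theta}\theta\le\frac{12\nu}\Lambda<\log2 .
\end{equation}
We can thus choose successively, with the same choices for $\xi$ and $\bar\xi$,
\[
a_{\xi,j}\in\Big[\frac{a_{\xi,j-1}}{2\Lambda},\frac{a_{\xi,j-1}}\Lambda\Big]\setminus\cB_\xi,\qquad j=1,\dots,J .
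\]
Here $J$ is so large that $\mu(\Arc(\xi,a_{\xi,J}))\le1$ for every center.

\emph{Nodes.} For $\xi$ of generation $l$ and $1\le j\le J$, the node $v=(\xi,j)$ has stage $lJ+j$, center $\xi$, radii $a_v=a_{\xi,j-1}$ and $a'_v=a_{\xi,j}$, and the matrix
\[
M_v=\int_{(a'_v,a_v]\setminus\cB_\xi}N_\xi(\theta)\,d\theta .
\]
Property (N1) holds because the $\cD_\xi$ of one generation are disjoint, and (N3) holds because $N_{\bar\xi}=\overline{N_\xi}$. For (N2), let $s(v')<s(v)$. If the two centers coincide, then $O_v\subset I_{v'}$. Otherwise \eqref{eq:sep} gives the required distance. If the centers have the same generation, the two arcs are disjoint. If $v'$ has an earlier generation, the choice of radii ensures that $O_v$ contains no endpoint of $I_{v'}$, so it lies inside or outside $I_{v'}$.

\emph{Size of the jumps.} The sets $\{\zeta:d(\zeta,\xi_v)\in(a'_v,a_v]\setminus\cB_{\xi_v}\}$ are pairwise disjoint. This is clear within a generation, and across generations it follows from the removal of $\cB_{\xi_v}$. Thus \eqref{eq:mass} gives $\sum_v\|M_v\|_1\le2\nu$.

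The removal has little effect in the operator norm. By \eqref{eq:EG}, $\|N_\xi(\theta)\|\le2\nu/\theta$ for $\theta\le1$. With \eqref{eq:bad}, this gives, for $0\le i\le j\le J$,
\begin{equation}\label{eq:tele}
\Big\|\sum_{h=i+1}^jM_{(\xi,h)}-\big(\cT(\xi,a_{\xi,j})-\cT(\xi,a_{\xi,i})\big)\Big\|\le\frac{24\nu^2}\Lambda\le2 .
\end{equation}
Together with \eqref{eq:bloch}, this shows that $M_{\max}\le C\log\Lambda$.

\emph{Approximation error.} Fix a point $\zeta$ that is not a center, and abbreviate $\delta_l=\delta_l(\zeta)$. Let $S_l$ be the part of $S$ that comes from generation $l$. We claim that
\begin{equation}\label{eq:gen}
\|\cT(\zeta,\delta_l)-\cT(\zeta,\delta_{l-1})-S_l(\zeta)\|\le C\log\Lambda,\qquad l=0,\dots,q .
\end{equation}

Suppose first that $\zeta$ lies in no $\cD_\xi$ of generation $l$, so that $S_l(\zeta)=0$. Either $\delta_l=\delta_{l-1}$, or $\delta_l=d(\zeta,\xi)>a_{\xi,0}$ for some $\xi$ of generation $l$. In the latter case $\delta_{l-1}\le\Lambda a_{\xi,0}+\delta_l\le(\Lambda+1)\delta_l$. In both cases \eqref{eq:bloch} gives \eqref{eq:gen}.

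Suppose next that $\zeta\in\cD_\xi$, with $\xi$ of generation $l$. Then $\delta_l=d(\zeta,\xi)$ and $\Lambda-1\le\delta_{l-1}/a_{\xi,0}\le\Lambda+1$. By \eqref{eq:bloch}, the difference $\cT(\zeta,\delta_l)-\cT(\zeta,\delta_{l-1})$ is within $C\log\Lambda$ of $\cT(\xi,\delta_l)-\cT(\xi,a_{\xi,0})$. Let $j\le J$ be the largest index with $\delta_l\le a_{\xi,j}$. Then $\|\cT(\xi,\delta_l)-\cT(\xi,a_{\xi,j})\|\le C\log\Lambda$, by \eqref{eq:bloch} if $j<J$ and by \eqref{eq:mass} if $j=J$. Since $S_l(\zeta)=\sum_{h\le j}M_{(\xi,h)}$, the claim follows from \eqref{eq:tele}.

Finally, sum \eqref{eq:gen} over $l$. At the two ends we have $\|\cT(\zeta,\delta_{-1})\|\le C$ and $\|T(\zeta)-\cT(\zeta,\delta_q)\|\le\mu(\Arc(\zeta,\delta_q))\le1$. Hence $\|T(\zeta)-S(\zeta)\|\le C(q+1)\log\Lambda$.
\end{proof}

\subsection{Realization with $k$ states (Lemma \ref{lem:realize})}\label{sec:realize}
The inner arcs form a tree. For scalar jumps, one can move up from the leaves and cut the tree whenever the accumulated weight exceeds a threshold, as in greedy tree partitioning \cite{KM}. For matrices, a cut must act only in the directions where weight has accumulated, and these directions differ from branch to branch. We record them in one positive semidefinite matrix per node.

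For $E\in\mathbb C^{m\times p}$ and $W\succeq0$ of size $m+p$, define
\[
\widehat E=\begin{pmatrix}0&E\\E^*&0\end{pmatrix},\qquad\BB(W,t)=\{E:\ tI+\widehat E\succeq W\}.
\]
Let $\widehat M_-\succeq0$ be the negative part of $\widehat M$, so that $\tr\widehat M_-=\|M\|_1$ and $\|\widehat M_-\|=\|M\|$. Three facts follow from the definition.
\begin{enumerate}
\item[(B1)] The set $\BB(W,t)$ shrinks as $W$ increases, and its elements have norm at most $t$.
\item[(B2)] A matrix within distance $\eta$ of $\BB(W,t)$ belongs to $\BB(W,t+\eta)$.
\item[(B3)] If $E\in\BB(W+\widehat M_-,t)$, then $E+M\in\BB(W,t)$.
\end{enumerate}

The next three lemmas are proved in the Appendix. In each of them, real data give real solutions. We write $n_+$ for the number of positive eigenvalues.

\begin{lemma}[Merging]\label{lem:merge}
If $0\preceq U,V\preceq rI$, there is a $W$ with $U,V\preceq W\preceq rI$, $\tr W\le\tr U+\tr V$, and $\rank(W-U)=n_+(V-U)$.
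\end{lemma}

\begin{lemma}[Low-rank correction]\label{lem:jump}
Let $0\preceq U,V\preceq(t-1)I$ and $E\in\BB(U,t)$. There is an $E'\in\BB(U,t)\cap\BB(V,t)$ with $\rank(E'-E)\le n_+(V-U)$.
\end{lemma}

\begin{lemma}[Transition]\label{lem:path}
Let $0\preceq U\preceq(t-1)I$, $E,E'\in\BB(U,t)$ and $0<\eta\le1$. There is a rational $\Psi$ of degree at most $\rank(E'-E)$, with $\Psi(0)=E$ and $\Psi(1)=E'$, such that for all $|\lambda|\le1$,
\[
\Psi(\lambda)\in\BB(U,t+\eta),\qquad\|\Psi'(\lambda)\|\le(t+1)^3/\eta^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:realize}]
Add a root of stage $0$ whose inner arc is $\TT$. Let $v_i(\zeta)$ be the node of largest stage at most $i$ whose inner arc contains $\zeta$. By (N2), for a node $v$ of stage $i\ge1$, the node $v_{i-1}(\zeta)$ is the same for all $\zeta\in O_v$. We call it the parent $v^-$ of $v$. Put
\[
r=\frac{2\nu}{k+1}+1,\qquad t_0=r+M_{\max}+1,\qquad\eta=\frac1{6\nu^2}.
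\]

\emph{Step 1: allocating the states.} We define matrices from the leaves upward. Suppose that $0\preceq V'_c\preceq rI$ is defined for every child $c$ of $v$. Repeated use of Lemma \ref{lem:merge} gives a $W_v$ with
\[
V'_c\preceq W_v\preceq rI\quad\text{for all children }c,\qquad\tr W_v\le\sum_c\tr V'_c .
\]
At a leaf we take $W_v=0$. If $v$ is not the root, write
\[
V_v=W_v+(\widehat{M_v})_-=V'_v+V''_v,
\]
where $V''_v$ is the spectral part of $V_v$ with eigenvalues greater than $r$. Let $\rho_v=\rank V''_v$, and call $v$ \emph{active} if $\rho_v>0$.

We make these choices so that $W_{\bar v}=\overline{W_v}$. If $v\ne\bar v$, we choose at one node and conjugate at the other. If $v=\bar v$, the family of the $V'_c$ is closed under conjugation, so $W_v$ can be replaced by its real part.

We have $\tr V'_v+r\rho_v\le\|M_v\|_1+\sum_c\tr V'_c$. Summing over all nodes other than the root gives $r\sum_v\rho_v\le2\nu$. Since $r>2\nu/(k+1)$ and $r\ge1$,
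\begin{equation}\label{eq:count}
\sum_v\rho_v\le\min(k,2\nu).
\end{equation}
Also $V_v-W_{v^-}\preceq V''_v$, so
\begin{equation}\label{eq:parent}
n_+(V_v-W_{v^-})\le\rho_v,\qquad 0\preceq W_{v^-},V_v\preceq(t_0-1)I .
\end{equation}

\emph{Step 2: scalar filters.} For each node, let $y=a_v/\sqrt\Lambda$ and
\[
\varphi_v(z)=\frac{y\xi_v}{z-(1-y)\xi_v}.
\]
This function has degree one, vanishes at infinity, and has modulus at most $1$ for $|z|\ge1$. For $\zeta\in\TT$, the denominator has modulus at least $\max(y,|\zeta-\xi_v|-y)\ge d(\zeta,\xi_v)/\pi$. Hence
\[
|\varphi_v(\zeta)|\le\frac{\pi y}{d(\zeta,\xi_v)},\qquad|1-\varphi_v(\zeta)|\le\frac{d(\zeta,\xi_v)}y,\qquad|\varphi_v'(\zeta)|\le\frac\pi{d(\zeta,\xi_v)} .
\]
It follows that $|\varphi_v|\le\pi/\sqrt\Lambda$ outside $O_v$, and $|1-\varphi_v|\le1/\sqrt\Lambda$ on $I_v$. If $v'$ has a later stage than $v$, then $|\varphi_v(\zeta)-\varphi_v(\xi_{v'})|\le\pi/\sqrt\Lambda$ for $\zeta\in O_{v'}$. In the first case of (N2) this follows from the bound on $I_v$, and in the second from the bound on the derivative.

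\emph{Step 3: matrix filters.} We define functions $L_v$ stage by stage, with $L_v=0$ for inactive $v$. Write
\[
E_i=\sum_{1\le s(v)\le i}\big(M_v\mathbf 1_{I_v}-L_v\big).
\]
Let $t_i=t_{i-1}+(2\nu+1)\eta$ if stage $i$ has an active node, and $t_i=t_{i-1}$ otherwise. By \eqref{eq:count}, $t_i\le t_0+1$. Since $M_{\max}\le2\nu$, we also have $t_i+1\le8\nu$. We maintain the symmetry $E_i(\bar\zeta)=\overline{E_i(\zeta)}$ and the invariant
\begin{equation}\label{eq:inv}
E_i(\zeta)\in\BB(W_{v_i(\zeta)},t_i)\qquad\text{for all }\zeta\in\TT .
\end{equation}
Both hold for $E_0=0$.

Assume that they hold for $i-1$, and let $v$ be an active node of stage $i$. Then $E=E_{i-1}(\xi_v)$ lies in $\BB(W_{v^-},t_{i-1})$. By \eqref{eq:parent} and Lemma \ref{lem:jump}, there is an
\[
E'\in\BB(W_{v^-},t_{i-1})\cap\BB(V_v,t_{i-1})\qquad\text{with }\rank(E'-E)\le\rho_v .
\]
Let $\Psi_v$ be given by Lemma \ref{lem:path} with $U=W_{v^-}$ and $t=t_{i-1}$, and set
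\[
L_v(z)=E-\Psi_v(\varphi_v(z)).
\]
This function is stable and strictly causal, and has degree at most $\rho_v$. We make conjugate choices at $v$ and $\bar v$. When $v=\bar v$, all the data are real and we make real choices. The sum of the $L_v$ over the stage is then real, which preserves the symmetry.

Fix $C_0$ so that $\Lambda=C_0\nu^{18}$ satisfies $\pi(8\nu)^3/(\eta^2\sqrt\Lambda)\le\eta$. Step 2 and the bound on $\Psi_v'$ give
\begin{equation}\label{eq:leak}
\begin{aligned}
\|L_v(\zeta)\|&\le\eta&&\text{for }\zeta\notin O_v,\\
\|\Psi_v(\varphi_v(\zeta))-E'\|&\le\eta&&\text{for }\zeta\in I_v,\\
\|L_v(\zeta)-L_v(\xi_{v'})\|&\le\eta&&\text{for }\zeta\in O_{v'},\ s(v')>s(v).
\end{aligned}
\end{equation}

\emph{Step 4: the invariant.} Recall that there are at most $2\nu$ active nodes in total.

Suppose that $\zeta\in O_v$ for an active node $v$ of stage $i$. The indicators of earlier stages are constant on $O_v$. Apply the third line of \eqref{eq:leak} to the earlier active nodes, and the first line to the other active nodes of stage $i$. This gives
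\[
\big\|E_i(\zeta)-M_v\mathbf 1_{I_v}(\zeta)-\Psi_v(\varphi_v(\zeta))\big\|\le2\nu\eta .
\]
If $\zeta\notin I_v$, then $v_i(\zeta)=v^-$, and \eqref{eq:inv} follows from Lemma \ref{lem:path} and (B2). If $\zeta\in I_v$, then $E_i(\zeta)-M_v$ is within $(2\nu+1)\eta$ of $E'$. It therefore lies in $\BB(V_v,t_i)$, and (B3) gives \eqref{eq:inv}.

For any other $\zeta$, the first line of \eqref{eq:leak} and (B2) give
\[
E_{i-1}(\zeta)-\sum_{s(v)=i}L_v(\zeta)\in\BB(W_{v_{i-1}(\zeta)},t_i).
\]
This is \eqref{eq:inv}, unless $\zeta\in I_v$ for an inactive node $v$ of stage $i$. In that case $V_v\preceq W_{v^-}$ by \eqref{eq:parent}, and \eqref{eq:inv} follows from (B1) and (B3).

After the last stage, $L=\sum_vL_v$ is real, stable and strictly causal. Its degree is at most $k$ by \eqref{eq:count}. By \eqref{eq:inv} and (B1), $\|S-L\|_\infty\le t_0+1$, which is the stated bound.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
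Among linear time-invariant controllers, the $n$ states of the regret-optimal controller are necessary in general. With $k=o(n/\log^2n)$ states, the worst-case loss is a factor $(4+o(1))n^2/(k+1)^2$, whether the states filter the disturbance or the plant state. Our bounds do not match when $k$ is of order $n/\log^2n$ or larger, and we do not know whether $\Gamma_\cF(n,k)=4n^2/(k+1)^2$ for all $k<n$. The best constant for single-input plants, and the value of time-varying or nonlinear controllers with few states, also remain to be determined.

\appendices
\section{Proofs of Technical Lemmas \ref{lem:avg}--\ref{lem:path}}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
The matrix $(T_{i+j+1})_{i,j\ge0}$ is a submatrix of $(T_{i+j})_{i,j\ge0}$. It therefore has finite rank, operator norm at most $1$, and trace norm at most $\nu$. Take a real singular value decomposition with singular values $s_l>0$, and let $f_l(z)$ and $g_l(z)$ be the generating functions of its left and right singular vectors. Their coefficients decay geometrically, so they are analytic near the closed disc. We have
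\begin{equation}\label{eq:dd}
\frac{T(z)-T(z')}{z-z'}=\sum_{i,j\ge0}T_{i+j+1}z^iz'^j=\sum_ls_lf_l(z)g_l(z')^{\mathsf T}.
\end{equation}
Let $\mu$ have the density $h=\frac1{2\pi}\sum_ls_l(\|f_l\|^2+\|g_l\|^2)$ with respect to arc length. Its mass is $2\sum_ls_l\le2\nu$. The density is invariant under conjugation, real analytic, and not identically zero.

Put $\zeta_\pm=\xi e^{\pm i\theta}$, so that $|\zeta_+-\zeta_-|=2\sin\theta$. Average \eqref{eq:dd} over the two orderings of $\zeta_+$ and $\zeta_-$ to get
\[
\|N_\xi(\theta)\|_1\le\frac1\pi\sum_ls_l\big(\|f_l(\zeta_+)\|\,\|g_l(\zeta_-)\|+\|f_l(\zeta_-)\|\,\|g_l(\zeta_+)\|\big)\le h(\zeta_+)+h(\zeta_-).
\]
Integration gives \eqref{eq:mass}.

Letting $z'\to z$ in \eqref{eq:dd} gives $\|T'(z)\|\le1/(1-|z|^2)$. Equivalently, the function $g(s)=T\big(\xi\frac{1-s}{1+s}\big)$ satisfies $\|g'(s)\|\le1/(2\operatorname{Re}s)$ in the right half-plane. Let $y=\tan(a/2)$. Substitute $\omega=\tan(\theta/2)$ in \eqref{eq:avg}, and apply Cauchy's theorem to $(g(s)-g(0))/s$ on the half-disc of radius $y$:
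\[
\cT(\xi,a)=g(0)+\frac1{i\pi}\int_0^y\big(g(i\omega)-g(-i\omega)\big)\frac{d\omega}\omega=\frac1\pi\int_{-\pi/2}^{\pi/2}g(ye^{i\phi})\,d\phi .
\]
Now $\|g(ye^{i\phi})-g(y)\|\le\int_0^{|\phi|}d\psi/(2\cos\psi)$, which is integrable in $\phi$. Also $g(y)=T(\varrho\xi)$ with $1-\varrho=2y/(1+y)\in[a/2,2a]$. Consequently
\[
\|\cT(\xi,a)-T((1-a)\xi)\|\le C\qquad(0<a\le1).
\]
Since $\|T(0)\|\le1$, this gives $\|\cT(\xi,1)\|\le C$. For \eqref{eq:bloch}, join $(1-a)\xi$ to $(1-a)\xi'$ by a circular arc and continue radially to $(1-a')\xi'$. The integral of $\|T'\|$ along this path is at most $1+\log(a/a')$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:merge}]
Two positive semidefinite matrices can be diagonalized by a common congruence. Thus there are a basis $y_1,\dots,y_N$ of the whole space and numbers $\alpha_i,\beta_i\ge0$ with
\[
rI-U=\sum_i\alpha_iy_iy_i^*,\qquad rI-V=\sum_i\beta_iy_iy_i^* .
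\]
Let $W=rI-\sum_i\min(\alpha_i,\beta_i)y_iy_i^*$. Then $U,V\preceq W\preceq rI$. Both $\rank(W-U)$ and $n_+(V-U)$ equal the number of indices with $\alpha_i>\beta_i$. Finally,
\[
U+V-W=rI-\sum_i\max(\alpha_i,\beta_i)y_iy_i^* .
\]
Each of the $N$ terms of this sum has rank at most one and is dominated by $rI$, so its trace is at most $r$. Hence $\tr(U+V-W)\ge0$.
\end{proof}

The last two proofs use the following coordinates. If $tI-W\succ0$, write
\begin{equation}\label{eq:coord}
tI-W=\begin{pmatrix}\Omega_1&-Z\\-Z^*&\Omega_2\end{pmatrix},\qquad E=Z+\Omega_1^{1/2}X\Omega_2^{1/2}.
\end{equation}
Then $tI+\widehat E-W=\Omega^{1/2}(I+\widehat X)\Omega^{1/2}$ with $\Omega=\diag(\Omega_1,\Omega_2)$. In particular, $E\in\BB(W,t)$ if and only if $\|X\|\le1$.

\begin{proof}[Proof of Lemma \ref{lem:jump}]
Let $\rho=n_+(V-U)$, and take $W$ from Lemma \ref{lem:merge} with $r=t-1$. The matrix
\[
tI+\widehat E-W=(tI+\widehat E-U)-(W-U)
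\]
has at most $\rho$ negative eigenvalues. In the coordinates \eqref{eq:coord}, at most $\rho$ singular values of $X$ therefore exceed $1$. Setting them to zero gives an $E'\in\BB(W,t)$ with $\rank(E'-E)\le\rho$. Since $W\succeq U,V$, the matrix $E'$ lies in both required sets.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Use \eqref{eq:coord} with $(U,t+\eta)$ in place of $(W,t)$, and let $X,X'$ correspond to $E,E'$. We have $(t+\eta)I+\widehat E-U\succeq\eta I$ and $\Omega\preceq(t+1)I$. Hence $\|X\|\le1-\eta/(t+1)$, and likewise for $X'$. The M\"obius map
\[
\mathfrak m(Y)=X+(I-XX^*)^{1/2}\,Y(I+X^*Y)^{-1}(I-X^*X)^{1/2}
\]
is a bijection of the open unit ball of matrices, whose inverse is the same map with $-X$ in place of $X$ \cite{Harris}. Let $Y=\mathfrak m^{-1}(X')$. The factors around $Y$ are invertible, so $\rank Y=\rank(X'-X)=\rank(E'-E)=:\rho$. Define
\[
\Psi(\lambda)=Z+\Omega_1^{1/2}\,\mathfrak m(\lambda Y)\,\Omega_2^{1/2}.
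\]
Then $\Psi(0)=E$, $\Psi(1)=E'$, and $\Psi(\lambda)\in\BB(U,t+\eta)$ for $|\lambda|\le1$. Factor $Y=Y_1Y_2$ with inner dimension $\rho$. The identity
\[
\lambda Y(I+\lambda X^*Y)^{-1}=Y_1(\lambda^{-1}I_\rho+Y_2X^*Y_1)^{-1}Y_2
\]
shows that $\Psi$ has degree at most $\rho$. The derivative of the left side is $Y(I+\lambda X^*Y)^{-2}$, whose norm is at most $(t+1)^2/\eta^2$. The outer factors contribute at most $t+1$.
\end{proof}

\end{document}
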